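# A tight lower bound for the scaling PD-algorithm for the time cost tradeoff problem: The cost of restarting at each scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Scaling PD-algorithm of [Hochbaum (2023)] solves the time cost tradeoff problem with $O(n^2\log(U/n))$ minimum cuts, where $n$ is the number of activities and $U$ is the largest range of a duration. We construct projects with linear costs on which this bound is attained. The lower bound survives any sharpening of the proximity theorem: it holds for all duration windows that contain the previous solution and the optimal one. It holds even if one iteration may cover a whole linear piece of the time cost curve. If the scales may also be any decreasing powers of two not exceeding $U/n$, then $\Omega(n^2\min\{n,\log(U/n)\})$ iterations are still needed.

## 1 The restart

The PD-algorithm of [Phillips and Dessouky (1977)] shortens a project by repeated minimum cuts. Its scaling version in [Hochbaum (2016a)] continued from one scale to the next, and was incorrect. The corrected Scaling PD-algorithm of [Hochbaum (2023)] *restarts* instead. After solving the problem at scale $\Delta$, it confines each duration to a window of radius $n\Delta$ around the value found, as the proximity theorem of [Hochbaum and Shanthikumar (1990)] permits. It then halves $\Delta$ and runs the PD-algorithm from the upper ends of the windows. Each stage takes $O(n^2)$ cuts.

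This count appears to leave room for three improvements.

- **Narrower windows.** The radius $n\Delta$ is a worst case over all totally unimodular systems. A theorem tailored to project networks, or to the given project, might supply a smaller radius for most activities.
- **Longer steps.** Each cut shortens the project by only $\Delta$, although the marginal cost may stay constant for much longer.
- **Fewer stages.** Some scales could be skipped.

We show that in the worst case these gain at most a constant factor, even when combined, as long as $\log U=O(n)$. The windows and scales may be chosen with full knowledge of the optimal solution. We require that the scales be powers of two not exceeding $U/n$, and that the windows contain the previous solution and the optimal one. Any valid bound on the distance between these two solutions yields such windows.

Our projects have integer linear costs bounded by a polynomial in $n$ and $U$. On them:

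1. Every stage takes $\Omega(n^2)$ iterations, even with long steps. So with the usual halving of the scale, the bound $O(n^2\log(U/n))$ is tight however large $U$ is (Theorems 3.1 and 3.3).
2. Every choice of scales takes $\Omega(n^2\min\{n,\log(U/n)\})$ iterations, even with long steps (Theorem 3.1).
3. With steps of length $\Delta$, every choice of scales takes $\Omega(n^2\log(U/n))$ iterations. Here the windows need not contain the optimal solution, and a scale may be repeated (Theorem 3.2).

These bounds concern the restart, with normal durations rounded up as in [Hochbaum (2023)]. They are not lower bounds for the problem itself. Steepest descent continues from the previous schedule and may move events in either direction; it needs only $O(n)$ cuts per halving of the scale [Murota (2003)], [Kolmogorov and Shioura (2009)]. Our result shows that better proximity theorems cannot close this gap of a factor $n$. With linear costs and polynomially bounded data, the problem can also be solved in almost linear time through its minimum cost flow dual [Chen et al. (2022)].

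The closest earlier lower bounds concern algorithms without scaling. [Zadeh (1973)] gave exponential examples for successive shortest paths, and [Skutella (1998)] showed that a time cost curve can have exponentially many breakpoints. Our *repeater* uses their kind of recursion, in which a network is made to replay the behavior of a smaller one. Its one-level form is analogous to the doubling gadget of [Disser and Skutella (2015)]. Its many-level form is analogous to the repetition in the smoothed lower bound of [Brunsch et al. (2015)]. For a different scaling method, bit scaling over 0/1 polytopes, tight examples appear in [Le Bodic et al. (2015)]. We know of no earlier lower bound for the Scaling PD-algorithm.

Two new ingredients are needed here, since windows can freeze the activities on which a bad example relies, or change their ranges unevenly. Our repeater works for arbitrary unequal ranges, provided they are large enough. A single path that accumulates rounding errors then forces all the relevant windows to be wide, at every scale.

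## 2 Problem formulation

A project is an acyclic network $G=(V,A)$ with start $s$, finish $f$ and $n$ arcs. Activity $e$ has an integer minimum duration $\underline d_e$, an integer normal duration $d_e$ and a unit expediting cost $c_e$. Let $U=\max_e(d_e-\underline d_e)$ and $a^+=\max\{a,0\}$. For the deadline $T^*$, the problem is

$$
(\mathsf{TCT})\qquad
\begin{array}{ll}
\min & \sum_{e\in A}c_e(d_e-x_e)^+\\
\text{subject to} & t_j-t_i\ge x_e\quad\text{for all } e=(i,j)\in A\\
& t_s=0,\quad t_f\le T^*\\
& \underline d_e\le x_e\le d_e\quad\text{for all } e\in A.
\end{array}
$$

We write $\log$ for the logarithm to base 2.

### 2.1 The Δ-stage

Let $\lceil a\rceil_\Delta=\Delta\lceil a/\Delta\rceil$. In our projects, $T^*$ and all minimum durations are multiples of every scale used. Only normal durations are rounded, so the penalty of [Hochbaum (2023)] for going below a minimum duration never arises.

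A *window* for $e$ is an interval $[\ell_e,u_e]\subseteq[\underline d_e,\lceil d_e\rceil_\Delta]$ whose ends are multiples of $\Delta$. It is *full* if the two intervals are equal. The Δ-stage solves TCT with the duration bounds replaced by windows and all variables restricted to multiples of $\Delta$.

For a multiple $T\ge T^*$ of $\Delta$, let $C(T)$ be the optimal value of this problem with deadline $T$. A *breakpoint* of $C$, or of any function on the multiples of $\Delta$, is a point $T$ with
$$C(T-\Delta)+C(T+\Delta)>2C(T).$$

The PD-algorithm starts with durations $\mathbf u$ and their makespan $T(\mathbf u)$. It lowers the makespan to $T^*$ while keeping the solution optimal. We distinguish two ways of counting its iterations, each of which computes at least one minimum cut.

- With *short steps*, as in [Hochbaum (2023)], an iteration lowers the makespan by $\Delta$.
- With *long steps*, an iteration lowers it by any multiple of $\Delta$ over which $C$ is linear.

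Long steps include short ones. They also allow all cuts of equal value to be treated in one iteration, as in [Hochbaum (2016b)].

An iteration cannot pass over a breakpoint, and $C$ is constant from $T(\mathbf u)$ onward. So an iteration starts at each breakpoint greater than $T^*$, which gives:

**Lemma 2.1** *Even with long steps, the number of iterations of a stage is at least the number of breakpoints of $C$ greater than $T^*$.*

### 2.2 Restart schemes

All choices in the following procedure may depend on the project in any way, and are free of charge.

RESTART SCHEME

**Step 0** Choose a power of two $\Delta$ with $1\le\Delta\le U/n$. Take full windows.

**Step 1** Run the PD-algorithm from $\mathbf u$ to solve the Δ-stage. Let $\mathbf x$ be its output.

**Step 2** If $\Delta=1$ and $\mathbf x$ is optimal for TCT, stop.

**Step 3** Replace $\Delta$ by a power of two between $1$ and $\Delta$. *Truncate* the solution by setting $x_e:=\min\{x_e,\lceil d_e\rceil_\Delta\}$ for all $e$. Choose windows that contain $\mathbf x$, and go to Step 1.

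Truncation removes only time beyond the normal duration, so it preserves feasibility and cost. A scheme is *safe* if its scales strictly decrease and the windows of each stage contain an integer optimal solution of TCT.

## 3 The lower bound

Fix powers of two $w\ge16$ and $K\ge128w$, and let $m=\min\{w,\log K\}$. Our project will have $8w<n\le45w$ activities and $U=2K$. Every scale therefore satisfies $4w\Delta\le K$.

It is convenient to take $T^*=0$ and to allow durations as low as $-K$. To obtain an ordinary project, number the nodes topologically by integers $\pi$, with $\pi(s)=0$. Add $K(\pi(j)-\pi(i))$ to both duration bounds of each arc $(i,j)$, and add $K\pi(f)$ to the deadline. All durations become nonnegative. Since each scale divides $K$, this translation commutes with rounding and changes no iteration count.

### 3.1 Blocks

Fix a scale $\Delta$. A *block* is an acyclic network with a first and a last terminal, whose arcs are *rigid* or *flexible*. Every node must lie on a path of rigid arcs from the first terminal to the last. A flexible arc $e$ has an integer normal duration $R_e\ge0$, a unit cost $c_e>0$ and a *cap* $E_e$. The cap is a multiple of $\Delta$ in $[0,\lceil R_e\rceil_\Delta]$, and will later be the upper end of a window. The *weight* of the block is $\sum_e c_e$.

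A *schedule* assigns to each node a time that is a multiple of $\Delta$, so that the *tension* $y_e=t_j-t_i$ of every rigid arc $e=(i,j)$ is nonnegative. Its *length* is the time from the first terminal to the last. All node times lie between those of the terminals. The cost of a schedule is
$$\sum_{e\text{ flexible}}c_e\bigl(R_e-\min\{E_e,y_e\}\bigr)^+. \tag{1}$$
Let $F_B(g)$ be the least cost of a schedule of length $g\ge0$ for the block $B$. Throughout, lengths are multiples of $\Delta$.

The function $F_B$ is convex. Indeed, interpolate each convex term of (1) linearly between multiples of $\Delta$. By total unimodularity, $F_B(g)$ is the value of the resulting linear program, in which $g$ is a right hand side.

If the weight of $B$ is at most $\mu$, then also
$$0\le F_B(g)-F_B(g')\le\mu(g'-g)\qquad\text{for }0\le g\le g'. \tag{2}$$
For the first inequality, delay the last terminal. For the second, take a schedule with times in $[0,g']$ and replace each time $t$ by $\min\{t,g\}$. This respects the rigid arcs and changes each tension by at most $g'-g$.

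### 3.2 The repeater

Let $B$ be a block of weight at most $\mu$, with first terminal $Q$ and last terminal $P$. The block $B'=\mathrm{Rep}(B;N,R,\mu)$ adds nodes $p_0,\dots,p_N$ and $q_0,\dots,q_N$. Its first terminal is $p_0$ and its last is $q_0$. With $\lambda_i=4(N-i)+5$, the new arcs are:

- for each *level* $i=1,\dots,N$, two flexible *chain arcs* $(p_{i-1},p_i)$ and $(q_i,q_{i-1})$ of normal duration $R$ and unit cost $\lambda_i\mu$, each with a rigid arc parallel to it;
- for each level $i=1,\dots,N$, two flexible *cross arcs* $(p_i,Q)$ and $(P,q_i)$ of normal duration $0$ and unit cost $2\mu$;
- the rigid arcs $(p_0,Q)$, $(P,q_0)$, $(p_N,P)$ and $(Q,q_N)$.

Listing $p_0,\dots,p_N$, then the nodes of $B$, then $q_N,\dots,q_0$ gives a topological order. Every node lies on a rigid path from $p_0$ to $q_0$, so $B'$ is a block. The new arcs come in *mirror pairs*, obtained by reversing directions and exchanging $p_i$ with $q_i$ and $P$ with $Q$.

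Assume that $\Delta$ divides $R$. Each new flexible arc then costs $c_e(E_e-y_e)^+$ plus a constant. For a schedule $t$, let $\Phi(t)$ be the total cost of the new arcs, and let $\omega(t)=t_P-t_Q$ be the length given to $B$.

**An optimality test.** Let $t^\circ$ be a schedule of $B'$, with tensions $y^\circ$, whose restriction to $B$ is optimal for the length $\omega(t^\circ)$. Replace $B$ by a single arc $(Q,P)$. For $\psi\in\{0,1\}$, call a nonnegative flow $\phi$ from $p_0$ to $q_0$ a *$\psi$-certificate* if:

- the arc $(Q,P)$ carries $\psi\mu$;
- each flexible arc has $\phi_e\le c_e$, with $\phi_e=c_e$ if $y^\circ_e<E_e$ and $\phi_e=0$ if $y^\circ_e>E_e$;
- each rigid arc with $y_e^\circ>0$ carries no flow.

Let $t$ be another schedule of the same length, with tensions $y$. In passing from $t^\circ$ to $t$, the cost of each new arc increases by at least $-\phi_e(y_e-y_e^\circ)$. This includes the rigid arcs, whose cost is zero. By flow conservation, the terms $\phi_e(y_e-y^\circ_e)$ sum to zero over the new arcs together with $(Q,P)$. Hence
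$$\Phi(t)-\Phi(t^\circ)\ge\psi\mu\,(\omega(t)-\omega(t^\circ)).$$
If certificates exist for both values of $\psi$, then by (2),
$$\Phi(t)+F_B(\omega(t))\ \ge\ \Phi(t^\circ)+\mu\,(\omega(t)-\omega(t^\circ))^++F_B(\omega(t))\ \ge\ \Phi(t^\circ)+F_B(\omega(t^\circ)).$$
In that case $t^\circ$ is optimal.

**One copy of $F_B$ per level.** Let $E_i$ and $E_i'$ be the caps of the chain arcs of level $i$, and let $S_j=\sum_{i<j}(E_i+E_i')$. Fix a level $j$ and a length $S_j+g$ with $0\le g\le\min\{E_j,E_j'\}$.

Define $t^\circ$ as follows. Give each chain arc of level $i<j$ a tension equal to its cap, so that $q_{j-1}$ comes $g$ after $p_{j-1}$. Put $p_j,\dots,p_N,P$ at the time of $q_{j-1}$. Put $q_j,\dots,q_N,Q$ at the time of $p_{j-1}$. Then $\omega(t^\circ)=g$, and we schedule $B$ optimally for this length. All rigid arcs are respected.

The table gives a $\psi$-certificate. Mirror arcs carry equal flow, $(Q,P)$ carries $\psi\mu$, and all remaining arcs carry none. The remaining flexible arcs are the cross arcs of levels $i<j-1$, whose tensions are nonnegative.

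| Arc | Tension | Flow divided by $\mu$ |
|---|---|---|
| chain arc $(p_{i-1},p_i)$, $i<j$ | $E_i$ | $\lambda_j+1+\psi$ |
| $(p_{j-1},Q)$, rigid if $j=1$ | $0$ | $1+\psi$ |
| chain arc $(p_{j-1},p_j)$ | $g$ | $\lambda_j$ |
| chain arc $(p_{i-1},p_i)$, $i>j$ | $0$ | $\lambda_i$ |
| rigid arc $(p_{i-1},p_i)$, $i>j$ | $0$ | $2(i-j)$ |
| cross arc $(p_i,Q)$, $i\ge j$ | $-g$ | $2$ |
| $(p_N,P)$ | $0$ | $2(N-j)+3$ |

The flow bounds hold because $1+\psi\le2$ and $\lambda_j+2\le\lambda_i$ for $i<j$. To check conservation, count in units of $\mu$. For $i\ge j$, the total flow from $p_{i-1}$ to $p_i$ is $\lambda_j-2(i-j)$. It drops by 2 at each $p_i$, leaving $2(N-j)+3$ for $(p_N,P)$. At $Q$, inflow and outflow both equal $2(N-j)+3+\psi$. Conservation at $p_1,\dots,p_{j-1}$ is immediate, and the mirror nodes follow by symmetry.

Thus $t^\circ$ is optimal. As a function of $g$, the cost $\Phi(t^\circ)$ is linear, with slope $(-2\lambda_j+4(N-j+1))\mu=-(\lambda_j+1)\mu$. Every tension of $t^\circ$ is at least $-g$, including those inside $B$.

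**A reflected copy.** Now let $N=1$ and $E_1=E_1'=E>0$, and consider a length $g$ with $E\le g\le2E$. Put $p_0$ at $0$, the nodes $p_1,P$ at $E$, the nodes $q_1,Q$ at $g-E$, and $q_0$ at $g$. Schedule $B$ optimally for its length $2E-g$.

For a $\psi$-certificate, send $(4-\psi)\mu$ on each chain arc, $2\mu$ on each cross arc, $(2-\psi)\mu$ on $(p_1,P)$ and on $(Q,q_1)$, and $\psi\mu$ on $(Q,P)$. This schedule is therefore optimal, and here $\Phi$ has slope $-4\mu$ in $g$.

For $g\le E$ the slope of $\Phi$ was $-6\mu$. Consequently
$$F_{B'}(E-\Delta)+F_{B'}(E+\Delta)-2F_{B'}(E)=2\mu\Delta+2\bigl(F_B(E-\Delta)-F_B(E)\bigr)>0.$$
We have shown the following.

**Lemma 3.1** *Let $B'=\mathrm{Rep}(B;N,R,\mu)$, where $\Delta$ divides $R$.*

*(a) For each level $j$, the difference $F_{B'}(S_j+g)-F_B(g)$ is linear in $g$ on $[0,\min\{E_j,E_j'\}]$. For such $g$, some optimal schedule of length $S_j+g$ has all tensions at least $-g$.*

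*(b) If $N=1$ and $E_1=E_1'=E>0$, then $F_{B'}(g)-F_B(2E-g)$ is linear on $[E,2E]$, and $E$ is a breakpoint of $F_{B'}$.*

### 3.3 The block H

Let $W$ be a power of two with $4w\Delta\le W\le K$. We say that the caps are *$W$-wide* if $E_e\ge\min\{R_e,W\}$ for every flexible arc. Assume this throughout the subsection. The networks built here do not depend on $\Delta$ or $W$.

**The block $Y$.** This is a path of $w$ flexible arcs of normal duration 1 and unit costs $1,\dots,w$, each with a parallel rigid arc. All caps equal $\Delta$. An arc costs $c_e$ if its tension is zero, and nothing otherwise. So $F_Y(l\Delta)=1+\dots+(w-l)$ for $l<w$, and $F_Y(l\Delta)=0$ for $l\ge w$. The points $\Delta,2\Delta,\dots,w\Delta$ are breakpoints.

**The blocks $Z_i$.** Let $Z_0$ be one rigid arc, and let $Z_{i+1}=\mathrm{Rep}(Z_i;1,2^i,15^i)$ for $0\le i<m$. This repeater adds weight $14\cdot15^i$, so $Z_i$ has weight $15^i-1$.

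We claim that every multiple of $\Delta$ strictly between $0$ and $\min\{W,2^i\}$ is a breakpoint of $F_{Z_i}$. The claim is vacuous when $2^i\le\Delta$. Suppose it holds for some $i<m$ with $2^i\ge\Delta$. The two new chain caps are at least $\min\{W,2^i\}$, so by Lemma 3.1(a) these points are also breakpoints for $Z_{i+1}$. This suffices if $W\le2^i$. Otherwise both caps equal $2^i$, and Lemma 3.1(b) supplies all multiples of $\Delta$ in $[2^i,2^{i+1})$. The claim follows by induction.

**The block $X$.** Join $Y$ and $Z_m$ in parallel. Then $F_X=F_Y+F_{Z_m}$. Both summands are convex, so $F_X$ keeps the breakpoints of each. It therefore has at least
$$\beta=\max\Bigl\{w,\ \frac{\min\{W,2^m\}}{\Delta}-1\Bigr\}$$
breakpoints in $(0,W)$. The weight of $X$ is at most $w^2+15^m\le2K^4$.

**The block $H$.** Let $X'=\mathrm{Rep}(X;w,K,2K^4)$. From now on, $p_i$, $q_i$, $P$ and $S_j$ refer to this outermost repeater. Add a node $s$ and a flexible arc $(s,p_0)$ with a parallel rigid arc. The flexible arc has normal duration $K$ and unit cost equal to the weight of $X'$. Let $E_0\ge W$ be its cap. The resulting block $H$ has terminals $s$ and $f=q_0$, and weight $O(w^2K^4)$.

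For a length $T\ge E_0$, with $s$ at time 0, it is optimal to put $p_0$ at time $E_0$. By (2), an earlier time costs at least as much on $(s,p_0)$ as it saves in $X'$, and a later time saves nothing. So $F_H(T)$ equals $F_{X'}(T-E_0)$ plus a constant.

All chain caps of the outermost repeater are at least $W$. Hence the intervals
$$I_j=[E_0+S_j,\ E_0+S_j+W],\qquad j=1,\dots,w,$$
are disjoint, and Lemma 3.1(a) applies on each of them. This yields:

**Lemma 3.2** *If the caps are $W$-wide, then $F_H$ has at least $\beta$ breakpoints in the interior of each of the $w$ disjoint intervals $I_j$. For every length in these intervals, some optimal schedule with $t_s=0$ has all tensions at least $-W$ and all other node times at least $W$.*

### 3.4 The project G

We now turn $H$ into a project in which safe windows must supply wide caps. A rigid arc becomes an activity with $\underline d=d=0$. All other activities have minimum duration $-K$.

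**Halves.** Replace each flexible arc $e=(i,j)$ of $H$ by a new node $r_e$ and two activities:

- $e'=(i,r_e)$, with normal duration $R_e$ and unit cost $c_e$;
- $e''=(r_e,j)$, with normal duration $0$ and unit cost $c''_e$, where $c_e''=c_e$ if $R_e=0$ and $c_e''=2c_e$ if $R_e>0$.

**The ruler.** Add a path of $8w$ activities from $s$ to a new node $\rho$, with normal durations alternating between $1$ and $-1$. Each has unit cost $M=1+U\sum_e(c_e+c_e'')$, the sum being over the flexible arcs of $H$. Finally, add a rigid arc $(\rho,r_e)$ for every such $e$.

Call this acyclic project $G$, and let $T^*=0$. The block $H$ has at most $9w+1$ flexible arcs and $9w+6$ rigid arcs, so
$$8w<n\le3(9w+1)+(9w+6)+8w\le45w.$$
The largest range is $U=2K\ge4n$. The unit costs are integers of size $O(n^2U^5)$.

When its normal durations are rounded up, the ruler has length
$$\sigma(\Delta)=\begin{cases}4w\Delta&\text{if }\Delta\ge2\\0&\text{if }\Delta=1.\end{cases}$$

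Consider the Δ-stage with full windows. Since $T^*=0$, the rigid paths put every node of $H$ at time 0. Putting $\rho$ and all nodes $r_e$ at time $\sigma(\Delta)\le K$ gives a feasible solution $\mathbf x^\Delta$:
$$x^\Delta_{e'}=\min\{\lceil R_e\rceil_\Delta,\sigma(\Delta)\},\qquad x^\Delta_{e''}=-\sigma(\Delta),\qquad x^\Delta_a=\lceil d_a\rceil_\Delta\ \text{ for each ruler arc }a. \tag{3}$$

The halves always cost less than $M$ in total, whereas a ruler arc shorter than $\lceil d_a\rceil_\Delta$ costs at least $M$. So every optimal solution agrees with (3) on the ruler, and each $r_e$ has a time $z\ge\sigma(\Delta)$. Given $z$, the least cost of the two halves of $e$ is
$$c_e(R_e-z)^++c_e''z.$$
This is strictly increasing in $z\ge0$, which forces $z=\sigma(\Delta)$. The cost of each half strictly decreases along the multiples of $\Delta$ in its full window, so its duration is forced as well. Therefore:

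**Lemma 3.3** *With full windows, $\mathbf x^\Delta$ is the only optimal duration vector of the Δ-stage. In particular, $\mathbf x^*=\mathbf x^1$ is the only integer optimum of TCT, and $x^*_{e'}=x^*_{e''}=0$ for all $e$.*

### 3.5 Counting the iterations of a safe scheme

Consider a safe scheme on $G$ with scales $\Delta_1>\dots>\Delta_k=1$, and put $\Delta_0=K/(4w)$. For stage $h$, let $\Delta=\Delta_h$ and $W=4w\Delta_{h-1}$, so that $4w\Delta\le W\le K$.

**The windows are wide.** We show by induction that stage $h$ outputs $\mathbf x^\Delta$, and that its windows satisfy
$$[\ell_{e'},u_{e'}]\supseteq\bigl[0,\min\{\lceil R_e\rceil_\Delta,W\}\bigr],\qquad[\ell_{e''},u_{e''}]\supseteq[-W,0],\qquad u_a=\lceil d_a\rceil_\Delta \tag{4}$$
for every flexible arc $e$ of $H$ and every ruler arc $a$.

For $h=1$ the windows are full, so (4) holds. For $h>1$ we have $W=\sigma(\Delta_{h-1})$. The windows contain $\mathbf x^*$ and the truncation of $\mathbf x^{\Delta_{h-1}}$, so (4) follows from (3). In both cases (4) shows that the windows contain $\mathbf x^\Delta$. By Lemma 3.3 it is the output.

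**The stage follows the curve of $H$.** Give $H$ the caps $E_e=u_{e'}$, which are $W$-wide by (4). We show that $C(T)=F_H(T)$ on each interval $I_j$.

Take any solution within the windows with deadline $T$, and move $f$ to time $T$. Its times on the nodes of $H$ form a schedule of length $T$. Since $x_{e''}\le0$, we have $x_{e'}+x_{e''}\le\min\{E_e,y_e\}$. The halves of $e$ therefore cost at least
$$c_e(R_e-x_{e'})^+-c_ex_{e''}\ \ge\ c_e\bigl(R_e-\min\{E_e,y_e\}\bigr)^+.$$
Summing over $e$ gives $C(T)\ge F_H(T)$.

Conversely, take the schedule of Lemma 3.2. Give the ruler its rounded normal durations, so that it costs nothing and $t_\rho=\sigma(\Delta)\le W$. For each flexible arc $e=(i,j)$, put $r_e$ at time $\max\{t_i,t_j\}$. This is at least $W$, because $j\ne s$, so the arc $(\rho,r_e)$ is respected. Set
$$(x_{e'},x_{e''})=\begin{cases}(\min\{E_e,y_e\},\,0)&\text{if }y_e\ge0\\(0,\,y_e)&\text{if }y_e<0.\end{cases}$$
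These durations fit the node times. They lie in the windows by (4), since $y_e\ge-W$.

Every flexible arc with $R_e>0$ has a parallel rigid arc. The second case therefore occurs only when $R_e=0$, and then $c_e''=c_e$. In both cases the halves cost exactly the term of $e$ in (1). Hence $C(T)\le F_H(T)$.

**The count.** By Lemmas 2.1 and 3.2, stage $h$ takes at least $w\beta\ge w^2$ iterations.

Put $D=2^m/(4w)$, so that $1\le D\le\Delta_0$. For each stage with $\Delta_h\le D$, let $b_h=\min\{\Delta_{h-1},D\}/\Delta_h\ge1$. Such a stage takes at least
$$w(4wb_h-1)\ge3w^2b_h$$
iterations. If $K\le2^w$, then $D=\Delta_0$, and $b_h=\Delta_{h-1}/\Delta_h$ for every stage.

In general the product of the $b_h$ is $D$, so $\sum b_h\ge\sum\log b_h=\log D$. Since $w\ge16$,
$$\log D=\min\Bigl\{w-\log(4w),\ \log\frac K{4w}\Bigr\}\ge\min\Bigl\{\frac w2,\ \log\frac K{4w}\Bigr\}.$$
This establishes our main result.

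**Theorem 3.1** *Let $w\ge16$ and $K\ge128w$ be powers of two. The project $G$ has $8w<n\le45w$ activities, largest range $U=2K$, and integer linear costs of size $O(n^2U^5)$. For every safe restart scheme on $G$ with scales $\Delta_1>\dots>\Delta_k=1$, even with long steps:*

*(i) each stage takes at least $w^2$ iterations;*

*(ii) if $K\le2^w$, stage $h$ takes at least $3w^2\Delta_{h-1}/\Delta_h$ iterations, where $\Delta_0=K/(4w)$;*

*(iii) the total number of iterations is at least*
$$3w^2\min\Bigl\{\frac w2,\ \log\frac K{4w}\Bigr\}=\Omega\Bigl(n^2\min\Bigl\{n,\ \log\frac Un\Bigr\}\Bigr).$$

### 3.6 Windows that miss the optimal solution

One might give up safety, use very small windows, and repeat a scale until no progress is made. We show that with short steps this does not help either. We make no claim about schemes that combine unsafe windows with long steps.

Consider any restart scheme on $G$. Let $L$ be the set of the $w$ chain arcs $(p_{i-1},p_i)$ of the outermost repeater. These have $R_e=K$. We claim that each stage outputs the durations $\lceil d_a\rceil_\Delta$ on the ruler, and
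$$(x_{e'},x_{e''})=(z_e,-z_e)\quad\text{with }z_e\ge\sigma(\Delta),\qquad\text{for all }e\in L. \tag{5}$$

We argue by induction. The windows contain a feasible solution whose ruler costs nothing: $\mathbf x^\Delta$ in the first stage, and the truncated previous output afterward. The choice of $M$ then gives the claim for the ruler. We may take $t_\rho=\sigma(\Delta)$.

Let $\bar z_e$ be the value of $z_e$ in the previous stage, with $\bar z_e=K$ in the first stage. The pair $(\bar z_e,-\bar z_e)$ lies in the windows, and $\bar z_e\ge\sigma(\Delta)$.

Feasibility of the output gives $-x_{e''}\ge\sigma(\Delta)$ and $x_{e'}+x_{e''}\le0$. Suppose the last inequality is strict, and let $z=\min\{-x_{e''},\bar z_e\}$. The pair $(z,-z)$ lies in the windows: either $z=\bar z_e$, or else $-z=x_{e''}$ and $x_{e'}<z<\bar z_e$. It is feasible with $r_e$ at time $z\ge\sigma(\Delta)$. Its cost is
$$c_e(K+z)\ \le\ c_e(K-x_{e''})\ <\ c_e(K-x_{e'}-2x_{e''}).$$
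The right side is the cost of the output pair, contradicting optimality. So (5) holds.

The windows contain both $(\bar z_e,-\bar z_e)$ and $(z_e,-z_e)$, so $u_{e'}+u_{e''}\ge|\bar z_e-z_e|$. The halves of the arcs of $L$ form a path from $s$ to $f$ together with the rigid arcs $(s,p_0)$, $(p_w,P)$ and $(P,f)$. Also $z_e+4w\ge4w\Delta$, by (5). With short steps, the number of iterations of the stage is therefore
$$\frac{T(\mathbf u)}\Delta\ \ge\ \sum_{e\in L}\frac{|\bar z_e-z_e|}{\Delta}\ \ge\ 4w\sum_{e\in L}\frac{|\bar z_e-z_e|}{z_e+4w}\ \ge\ 4w\sum_{e\in L}\ln\frac{\bar z_e+4w}{z_e+4w}.$$
Over all stages these sums telescope, from $\bar z_e=K$ in the first stage to $z_e=0$ in the last. We obtain:

**Theorem 3.2** *With short steps, every restart scheme on $G$, safe or not, takes at least $4w^2\ln\bigl(1+\frac K{4w}\bigr)=\Omega(n^2\log\frac Un)$ iterations.*

### 3.7 The Scaling PD-algorithm

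It remains to check that the algorithm of [Hochbaum (2023)] is a safe scheme on $G$. Its first scale is $2^{\lceil\log(U/(4n))\rceil}\le U/n$, and it has $\lceil\log(U/(4n))\rceil+1$ stages.

The algorithm does not round the normal durations afresh, so its upper bounds may exceed $\lceil d_e\rceil_\Delta$. As long as the windows contain $\mathbf x^*$, truncating them leaves $C$ unchanged and does not increase $T(\mathbf u)$. It thus suffices to consider the truncated windows and outputs.

Suppose the windows have contained $\mathbf x^*$ up to the current stage. By Section 3.5, the output $\mathbf x$ truncates to $\mathbf x^\Delta$. By (3), the node $\rho$ and all nodes $r_e$ are then at time $\sigma(\Delta)$. So even before truncation, the ruler durations are $\lceil d_a\rceil_\Delta$, and all halves have durations in $[-\sigma(\Delta),\sigma(\Delta)]$. Hence
$$\|\mathbf x-\mathbf x^*\|_\infty\le4w\Delta\le n\Delta.$$
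The next windows are the current ones intersected with $[x_e-n\Delta,\,x_e+n\Delta]$. They contain both $\mathbf x$ and $\mathbf x^*$, so the scheme is safe.

Theorem 3.1(i) now matches, stage by stage, the upper bound of $O(n^2)$ cuts in [Hochbaum (2023)].

**Theorem 3.3** *On the projects $G$, the Scaling PD-algorithm computes $\Theta(n^2\log\frac Un)$ minimum cuts. The lower bound remains valid if the algorithm takes long steps and its windows are replaced by any windows that contain the truncated previous solution and the optimal solution.*

## References

[Brunsch et al. (2015)] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin and C. Rösner. Smoothed analysis of the successive shortest path algorithm. arXiv:1501.05493, (2015).

[Chen et al. (2022)] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *Proceedings of FOCS*, (2022).

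[Disser and Skutella (2015)] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *Proceedings of SODA*, (2015).

[Hochbaum (2016a)] D. S. Hochbaum. A polynomial time repeated cuts algorithm for the time cost tradeoff problem: The linear and convex crashing cost deadline problem. *Computers & Industrial Engineering* 95:64–71, (2016).

[Hochbaum (2016b)] D. S. Hochbaum. Min cost flow on unit capacity networks and convex cost K-flow are as easy as the assignment problem with All-Min-Cuts algorithm. arXiv:1610.04012, (2016).

[Hochbaum (2023)] D. S. Hochbaum. Errata: A polynomial time repeated cuts algorithm for the time cost tradeoff problem: The linear and convex crashing cost deadline problem. June (2023).

[Hochbaum and Shanthikumar (1990)] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37:843–862, (1990).

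[Kolmogorov and Shioura (2009)] V. Kolmogorov and A. Shioura. New algorithms for convex cost tension problem with application to computer vision. *Discrete Optimization* 6:378–393, (2009).

[Le Bodic et al. (2015)] P. Le Bodic, J. W. Pavelka, M. E. Pfetsch and S. Pokutta. Solving MIPs via scaling-based augmentation. arXiv:1509.03206, (2015).

[Murota (2003)] K. Murota. On steepest descent algorithms for discrete convex functions. *SIAM Journal on Optimization* 14:699–707, (2003).

[Phillips and Dessouky (1977)] S. Phillips and M. I. Dessouky. Solving the project time/cost tradeoff problem using the minimal cut concept. *Management Science* 24:393–400, (1977).

[Skutella (1998)] M. Skutella. *Approximation and randomization in scheduling*. Ph.D. thesis, Technische Universität Berlin, (1998).

[Zadeh (1973)] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* 5:255–266, (1973).
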